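\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal X}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\LY}{\mathcal{LYAP}}
\newcommand{\Term}{x_{\mathrm{Term}}}
\newcommand{\Par}{\mathsf{par}}
\newcommand{\Test}{\mathsf{test}}
\newcommand{\Gen}{\mathsf{gen}}
\newcommand{\Chk}{\mathsf{chk}}

\title{Lyapunov Design for Safe Reinforcement Learning\\ Is Undecidable with Three Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lyapunov approach to safe reinforcement learning enforces constraints on expected cumulative cost through local inequalities. Its central problem is to design a Lyapunov function that certifies safety without giving up optimality. We study this problem in known, finite, discounted Markov decision processes, allowing policies and Lyapunov functions to use memory. With three constraints, it is undecidable whether any Lyapunov function of a given baseline policy certifies an optimal policy. If instead three constraints must hold from every visited state, the optimal cost cannot even be approximated: no algorithm distinguishes cost $0$ from cost at least $0.99$, although a baseline of cost $1$ is safe everywhere with a fixed margin. With two constraints, feasibility is decidable and near-optimal safe policies are computable. With one constraint at every state, an index algorithm finds the exact optimum in polynomial time. Our construction also shows that stochastic games with three reachability objectives are undecidable for randomized strategies, which answers a question raised in 2013.
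\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that acts in the physical world usually has several safety requirements. A robot may have to limit its risk of collision, its energy use and its wear. Constrained Markov decision processes (CMDPs) express these requirements as bounds on expected cumulative costs. If the model is known and the bounds apply only at the initial state, a linear program (LP) gives an optimal policy for any number of constraints \cite{altman}.

Such a policy has two weaknesses. It may become unsafe if another controller takes over in the middle of a trajectory, even if that controller is safe by itself. It may also be very unsafe after some histories, provided that other histories compensate. This is why Bellman's principle fails for CMDPs \cite{haviv}, and it has led to methods that impose the bounds at every state \cite{ma}.

Lyapunov functions address both weaknesses. Chow, Nachum, Duenez-Guzman and Ghavamzadeh \cite{chow} construct a function that satisfies a Bellman inequality under a safe baseline policy, and then optimize among the policies that satisfy the same inequality. The function bounds the remaining cost from every state, under any switching among these policies. Their stated goal is a Lyapunov function whose policy set contains an optimal policy. They reach it when the baseline is already close to optimal. Later guarantees also restrict the baseline: the analysis in \cite{wendl} assumes that it is at least as safe as the optimal policy at every state. Could a better design procedure remove this conservativeness?

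The closest results concern constraints at every state. For one constraint, Zhang, Cheng and Conitzer \cite{zcc} show that memory is needed for optimality. They give an exact polynomial algorithm for finite horizons and an approximation algorithm for infinite horizons. Gan and Mandal \cite{ganmandal} show that approximating the best \emph{stationary} policy is NP-hard. Memory is the usual remedy, because carrying the remaining budget in the state restores dynamic programming \cite{chenblank,gan}. Undecidability was known for partially observable and for recursive MDPs \cite{madani,etessami}, and for \emph{deterministic} strategies in multi-objective stochastic games \cite{chen}. Our model is finite and fully observed, and policies may randomize, so the set of achievable budgets is convex. We know of no earlier undecidability result for it.

We make four contributions. First, we prove that with three constraints and memory, it is undecidable whether the design goal of \cite{chow} can be met. The same proof settles the decidability of multi-objective stochastic games with randomized strategies, which was left open in \cite{chen,brenguier,ashok}. Second, under three constraints at every state, we prove that every algorithm that always returns a safe policy sometimes forgoes almost all of the possible improvement over the baseline. Third, we show that three is the exact threshold for feasibility and for approximation, and that one constraint at every state can be handled exactly in polynomial time. Fourth, we show that the restriction to Lyapunov functions of the baseline restores approximability for any fixed number of constraints.

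\section{Preliminaries}

We consider a finite MDP with states $\X=\X'\cup\{\Term\}$, actions $\mathcal A(x)$, transition probabilities $P$, initial state $x_0$ and discount $\gamma\in(0,1)$. An action has a cost $c(x,a)$ and a vector of $m$ constraint costs $d(x,a)$. The state $\Term$ is absorbing and has zero costs. All data are rational, and vector inequalities are coordinatewise.

A policy $\pi$ maps each history $h$, with last state $x_h$, to a distribution over actions. Let $\C_\pi(h)$ and $\D_\pi(h)$ be the expected discounted sums of $c$ and $d$ from $h$ onward. For a function $L$ on histories, set
\[
T_{\pi,d}[L](h)=\sum_a\pi(a|h)\Big[d(x_h,a)+\gamma\sum_{x'}P(x'|x_h,a)L(h,a,x')\Big].
\]
Each $x\in\X'$ has a \emph{floor} $f(x)$ and a \emph{ceiling} $b(x)$, whose entries may be infinite. A \emph{Lyapunov function} for $\pi$ is a bounded $\mathbb R^m$-valued function $L$ that vanishes at $\Term$ and satisfies
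\begin{equation}\label{eq:lyap}
T_{\pi,d}[L](h)\le L(h),\qquad f(x_h)\le L(h)\le b(x_h)
\end{equation}
at all other histories of positive probability. We then call $\pi$ \emph{certified}. Iterating the first inequality gives $\D_\pi\le L$.

\begin{quote}
{\bf Problem $\LY$:} Decide whether a certified policy exists. If one does, minimize $\C_\pi(x_0)$ over certified policies.
\end{quote}

Two special cases matter for safe RL.

\paragraph{Baseline certificates:} Given a stationary baseline $\pi_B$ and a threshold $d_0$, the conditions of \cite{chow} are
\begin{equation}\label{eq:chow}
T_{\pi_B,d}[L]\le L,\qquad T_{\pi,d}[L]\le L,\qquad L(x_0)\le d_0 .
\end{equation}
The first condition implies the floor $L\ge\D_{\pi_B}$. It is equivalent to this floor when $\pi_B$ moves to $\Term$ in one step, as it does in our hard instances. In \cite{chow}, $m=1$ and both $L$ and $\pi$ depend only on the state. Without memory, \eqref{eq:chow} is a finite system of polynomial inequalities and is decidable. Allowing memory covers every augmentation of the state.

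\paragraph{State-wise safety:} Without floors, $\pi$ is certified exactly when $\D_\pi(h)\le b(x_h)$ at every history of positive probability. We call such a policy \emph{state-wise safe}.

\medskip
We use two normalizations. If $K$ bounds $|d|/(1-\gamma)$ and the finite entries of $|f|$ and $|b|$, then $L\ge -K$, and $\min\{L,K\}$ is again a Lyapunov function. So infinite entries can be replaced by $\pm K$. Next, for any $\Phi$ with $\Phi(\Term)=0$, replacing $d$ by $d+\Phi-\gamma P\Phi$ and adding $\Phi$ to $L$, $f$ and $b$ preserves \eqref{eq:lyap} and \eqref{eq:chow}, with $d_0$ shifted by $\Phi(x_0)$. Taking $\Phi$ to be a large constant $K'$ on $\X'$ makes the costs nonnegative. Taking $\Phi=K'-b$ also makes all ceilings equal. We may therefore use signed costs and state-dependent ceilings in our constructions.

\section{Undecidability of Lyapunov Design}\label{sec:hard}

Let $W_x$ be the set of initial values of Lyapunov functions of policies started at $x$. Every $y\in W_x$ satisfies
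\begin{equation}\label{eq:gen}
f(x)\le y\le b(x),\qquad y\ge\sum_a q_a\Big[d(x,a)+\gamma\sum_{x'}P(x'|x,a)\,y_{a,x'}\Big]
\end{equation}
for some action distribution $q$ and vectors $y_{a,x'}\in W_{x'}$. Only terms of positive probability need such a vector. Conversely, call a bounded family $(S_x)$ with $S_{\Term}=\{0\}$ \emph{self-generating} if each $y\in S_x$ satisfies \eqref{eq:gen} with $y_{a,x'}\in S_{x'}$. Repeating these choices along histories defines a certified policy, so $S_x\subseteq W_x$. This principle is due to \cite{aps}.

For a vector of \emph{prices} $\lambda\ge0$, let $\varphi_x(\lambda)=\inf_{y\in W_x}\lambda\cdot y$. The next lemma says that a ceiling lets a price rise and a floor lets it fall. Multipliers that evolve in this way are familiar from recursive contracts \cite{marcet}.

\begin{lemma}\label{lem:price}
Suppose that $x$ has a ceiling (respectively, floor) $\beta$ in coordinate $i$, and that $\lambda'\ge0$ is obtained from $\lambda$ by raising (respectively, lowering) $\lambda_i$. Then
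\begin{equation}\label{eq:price}
\varphi_x(\lambda)\ge(\lambda_i-\lambda_i')\beta+\min_a\Big[\lambda'\cdot d(x,a)+\gamma\sum_{x'}P(x'|x,a)\varphi_{x'}(\lambda')\Big].
\end{equation}
With $\lambda'=\lambda$ and without the first term, the inequality holds at every state.
\end{lemma}

Indeed, $\lambda\cdot y=\lambda'\cdot y+(\lambda_i-\lambda_i')y_i$, and \eqref{eq:gen} bounds both terms.

We use prices to simulate a \emph{probabilistic automaton}. This consists of rational stochastic matrices $A_0,A_1$, an initial distribution $\mu$ and an output vector $o$ with entries in $[0,1]$. It assigns the value $p(w)=\mu^\top A_{w_1}\cdots A_{w_n}o$ to each binary word $w$. It is undecidable whether some word has $p(w)>1/2$ \cite{paz,blondel}. Replacing $o$ by $1-o$ shows that it is undecidable whether $p(w)\ge1/2$ for all $w$. We call an automaton with this property \emph{universal}.

\begin{lemma}\label{lem:sim}
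Fix rationals $\gamma\in(0,1)$ and $\delta\in(-1,\frac12)\setminus\{0\}$. Set $\theta=(1-2\delta)/(1+\delta)$ and $R=(1+\delta)/\theta$, and suppose that $R\gamma^5\ge3/4$. There are a constant $K$ and an algorithm that turns any probabilistic automaton into an instance with $m=3$ and a state $\Chk$, with the following properties.
\begin{enumerate}
\item[(i)] Each state has at most one finite floor or ceiling entry. It is a ceiling if $\delta>0$ and a floor if $\delta<0$. These entries and $d/(1-\gamma)$ are bounded by $K$ in absolute value, and every $W_x$ is nonempty.
\item[(ii)] If the automaton is universal, then $0\in W_{\Chk}$. Otherwise $\varphi_{\Chk}(1,1,\theta)>0$.
\item[(iii)] In both cases some policy, not necessarily certified, has $\D_\pi(\Chk)\le0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sim}. The ratio of two prices serves as a register, and the third price is scratch space. Each price can move in only one direction, but the ratio can move both ways. The register stores a word, which chance writes and the controller reads back. A test then charges a penalty proportional to $\max\{0,\frac12-p(w)\}^2$. The test needs an exact parabola, which a finite MDP generates by self-similarity.

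The choice $\delta<0$ gives our first main result.

\begin{theorem}\label{thm:base}
Let $m=3$ and $\gamma=99/100$. Consider a CMDP $\min\{\C_\pi(x_0):\D_\pi(x_0)\le d_0\}$ with nonnegative costs, given together with a strictly feasible deterministic stationary baseline $\pi_B$. It is undecidable whether some optimal policy $\pi$ and some bounded function $L$ on histories, vanishing at $\Term$, satisfy \eqref{eq:chow}.
\end{theorem}

A floor can be viewed as an opponent who may stop the process. This leads to a question about games that was posed in \cite{chen}. It was known to be decidable for determined stopping games with two objectives \cite{brenguier}, and the achievable probabilities can be approximated in general \cite{ashok}.

\begin{corollary}\label{cor:games}
Consider finite turn-based stochastic games that end almost surely and have three target sets. It is undecidable whether the first player has a randomized strategy that reaches each target with probability at least $1/2$ against every opponent.
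\end{corollary}

With $\delta>0$, prices grow, and this lets us amplify an arbitrarily small penalty.

\begin{theorem}\label{thm:safe}
Fix rationals $\gamma,\varepsilon\in(0,1)$. Consider instances with $m=3$, all costs in $[0,1]$, and one ceiling $d_0$ shared by all states and coordinates.
\begin{enumerate}
\item[(i)] It is undecidable whether a state-wise safe policy exists.
\item[(ii)] There is a constant $\zeta=\zeta(\gamma,\varepsilon)>0$ with the following property. Suppose that the input includes a deterministic stationary baseline with $\C_{\pi_B}(x_0)=1$ and $\D_{\pi_B}(x)\le d_0-\zeta$ at every state. No algorithm distinguishes instances where the optimal state-wise safe cost is $0$ from those where it is at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}

These results are proved in Appendices~\ref{app:base} and~\ref{app:safe}. In part (ii), the cost is the probability that the first action is the baseline's. Take any algorithm that always halts and outputs the first action distribution of a state-wise safe policy. On some instance with optimal cost $0$, its cost must exceed $1-2\varepsilon$, since otherwise it would distinguish the two cases. In an ordinary CMDP, a strictly safe baseline makes the optimal cost Lipschitz in the threshold. Here it does not even make that cost computable.

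Exact safety is essential to this statement. The policies of cost $0$ in our instances meet some ceilings with equality, and discretization applies if small violations are allowed.

\section{Constructing Lyapunov Functions}\label{sec:easy}

We now turn to the cases where design is possible. All proofs are in Appendix~\ref{app:easy}. The first result shows that neither part of Theorem~\ref{thm:safe} holds with fewer constraints.

\begin{theorem}\label{thm:two}
For $m\le2$ and arbitrary floors and ceilings, feasibility of Problem $\LY$ is decidable. If the problem is feasible, then for every $\varepsilon>0$ one can compute a certified policy whose cost is within $\varepsilon$ of optimal.
\end{theorem}

The proof adapts the argument of Abreu, Brooks and Sannikov \cite{abs} that two-player equilibrium payoff sets have finitely many extreme points. They also show that three players can give infinitely many.

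For one state-wise constraint we can do much better. Given a set $S$ of states with values $v$, let $\mathcal M_S$ be the MDP that stops at each $x\in S$ with final cost $v(x)$ and final constraint cost $b(x)$. A stationary policy of $\mathcal M_S$ is \emph{$\lambda$-optimal} if it minimizes $\C+\lambda\D$ from every state. It is \emph{admissible} if $\D\le b$ at every state.

\begin{algorithm}[ht]
\caption{Safe Index Iteration}\label{alg:index}
\begin{algorithmic}
\STATE {\bf Step 0:} Repeatedly delete states that have no action or have $\min_\pi\D_\pi(x)>b(x)$, together with the actions that can reach them. If $x_0$ is deleted, report infeasibility. Set $S=\emptyset$.
\FOR{$k=1,2,\ldots$}
\STATE {\bf Step 1:} Find the least $\lambda_k\ge0$ for which $\mathcal M_S$ has an admissible $\lambda_k$-optimal policy $\pi_k$. If $\lambda_k=0$, set $n=k$ and leave the loop.
\STATE {\bf Step 2:} Choose such a $\pi_k$ with $\D_{\pi_k}(s_k)=b(s_k)$ at some state $s_k\notin S$. Set $v(s_k)=\C_{\pi_k}(s_k)$ and add $s_k$ to $S$.
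\ENDFOR
\STATE {\bf Return} the policy that starts in mode $n$, plays $\pi_k$ in mode $k$, and changes to mode $j$ whenever it is at a state $s_j$ with $j<k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
For $m=1$ and no floors, Algorithm~\ref{alg:index} runs in time polynomial in the bit size of the input. If a state-wise safe policy exists, it returns an optimal one with at most $|\X|+1$ memory states.
\end{theorem}

When the two costs share a discount factor, this replaces the infinite-horizon approximation of \cite{zcc} by an exact algorithm. The price $\lambda_k$ only rises along a trajectory, as wages do in \cite{harris}. Fixing the largest index first follows the computation of Gittins indices in \cite{varaiya}.

Finally, the baseline floor removes the obstruction of Theorem~\ref{thm:safe}(ii). The proof combines this floor with the standard discretization of budgets.

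\begin{proposition}\label{prop:approx}
Fix $m$. Suppose that all costs lie in $[0,1]$, that $f=\D_{\pi_B}$, and that $b\ge f+\zeta$ with $\zeta\in(0,1]$. One can compute a state-wise safe policy whose cost exceeds the optimum of Problem $\LY$ by at most $\varepsilon$, in time polynomial in the input size, $1/\varepsilon$, $1/\zeta$ and $1/(1-\gamma)$.
\end{proposition}

\section{Conclusion}

Three constraints are enough to make Lyapunov design undecidable, even with a known finite model. Under state-wise safety, every method that guarantees safety must sometimes be conservative. Requiring the Lyapunov function to dominate the baseline, as in \cite{chow}, is one restriction that makes approximation possible. Our results leave open the exact optimal cost for two constraints, and the existence of certificates with finite memory of unspecified size.

\appendix
\section{Proofs for Section~\ref{sec:hard}}

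\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

The construction borrows three ideas: running an automaton on a word kept on a stack \cite{etessami}, encoding a stack as a real number \cite{siegelmann}, and building a parabola from the tent map \cite{yarotsky}.

Call the finite floor or ceiling entry of a state its \emph{gate}. States have no gate unless we specify one. Write $u\preceq u'$ when $\delta(u'-u)\ge0$. By Lemma~\ref{lem:price}, a gate in coordinate $i$ lets us replace $\lambda_i$ by any nonnegative $\lambda_i'\succeq\lambda_i$. For each part of the construction we prove a lower bound on $\varphi$, and we add matching vectors to a self-generating family $(S_x)$.

\paragraph{Registers and lines:} Put $\lambda(\rho,g)=(1,1+\delta\rho,g)$. To a \emph{line} $\ell(\rho)=\ell_0+\ell_1\rho$ we associate the vector
\[
[\ell]=(\ell_0-\ell_1/\delta,\ \ell_1/\delta,\ 0),\qquad\text{so that}\qquad\lambda(\rho,g)\cdot[\ell]=\ell(\rho).
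\]
Let $F_x(\rho)=\varphi_x(\lambda(\rho,\theta))$ for $\rho\in[-2,1]$. These prices are positive, and the functions $F_x$ are uniformly bounded below. Call $g$ \emph{free} if $g=\theta(1+\delta\sigma)$ for some $\sigma\in[0,1]$. A free $g$ satisfies $\theta\preceq g\preceq1-2\delta$. If $q$ is a distribution over states, then $\varphi_q$, $F_q$ and $S_q$ denote the corresponding averages.

\paragraph{Assignments:} Let $e_i$ be the $i$th unit vector, and let $\alpha\in\mathbb Q^3$ have $\alpha_i=0$. The state ``$\lambda_i\leftarrow\alpha\cdot\lambda$'' has gate $0$ in coordinate $i$. It has two actions, with constraint costs $\pm M(e_i-\alpha)$ and the same successor distribution $q$. The constant $M$ is fixed below.

Let $\lambda'$ be $\lambda$ with $\lambda_i$ replaced by $\alpha\cdot\lambda$. Then $\lambda'\cdot(e_i-\alpha)=0$. So if $\lambda'\ge0$ and $\lambda_i\preceq\lambda_i'$, Lemma~\ref{lem:price} gives $\varphi_x(\lambda)\ge\gamma\varphi_q(\lambda')$.

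Conversely, let $y\in S_q$ with $|y_i|\le M$. A mixture of the two actions, with the same continuation after both, generates $y'=\gamma(y-y_i(e_i-\alpha))$. This vector respects the gate because $y'_i=0$. It satisfies $\lambda\cdot y'=\gamma\lambda'\cdot y$ for every $\lambda\in\mathbb R^3$.

\paragraph{Calls:} Let $\tau$ be a rational affine map with $\tau([0,1])\subseteq[-2,1]$. A \emph{call} of $q\circ\tau$ is a chain of four new assignment states, followed by $q$:
\[
\lambda_3\leftarrow[1+\delta\tau]\cdot\lambda,\qquad\lambda_2\leftarrow R\lambda_3,\qquad\lambda_3\leftarrow(1+\delta)\lambda_1,\qquad\lambda_1\leftarrow\lambda_3/\theta .
\]
Together these assignments map $\lambda(\rho,g)$ to $R\,\lambda(\tau(\rho),\theta)$. For $\rho\in[0,1]$ and free $g$, all prices are positive, and all four changes are allowed:
\begin{align*}
&g\preceq1-2\delta\preceq1+\delta\tau(\rho), &&1+\delta\rho\preceq(1+\delta)^2=R(1-2\delta)\preceq R(1+\delta\tau(\rho)),\\
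&1+\delta\tau(\rho)\preceq1+\delta, &&1\preceq R .
\end{align*}

We describe an action by an expression $\ell+\sum_j\omega_j\,q_j\circ\tau_j$, with $\omega_j>0$ and $\sum_j\omega_j\le3/4$. This action has constraint cost $[\ell]$. With probability $\omega_j/(R\gamma^5)$ it enters its own call of $q_j\circ\tau_j$, and otherwise it moves to $\Term$. We omit $\tau_j$ when it is the identity. At prices $\lambda(\rho,g)$, with $\rho\in[0,1]$ and $g$ free, the bracket in \eqref{eq:price} for this action is at least
\begin{equation}\label{eq:call}
\ell(\rho)+\sum_j\omega_jF_{q_j}(\tau_j(\rho)).
\end{equation}

Conversely, suppose that $[\ell_j]\in S_{q_j}$. Going backward through the call produces a vector $y$ with $\lambda(\rho,g)\cdot y=R\gamma^4\ell_j(\tau_j(\rho))$ for all real $\rho$ and $g$. Hence $y=R\gamma^4[\ell_j\circ\tau_j]$, and the action generates
\begin{equation}\label{eq:callgen}
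\Big[\ell+\sum_j\omega_j\,\ell_j\circ\tau_j\Big].
\end{equation}
We put all intermediate vectors of all calls into $S$. Every line used below is bounded by $1$ on $[0,1]$, and the maps $\tau$ come from a fixed finite list. So the intermediate vectors are bounded by a constant that depends neither on $M$ nor on the automaton. We take $M$ larger than this constant.

\paragraph{The parabola:} Let $\psi(\rho)=\rho(1-\rho)$. Its tangent at $\sigma$ is
\[
t_\sigma(\rho)=\psi(\rho)+(\rho-\sigma)^2=\sigma^2+(1-2\sigma)\rho .
\]
Put $u_0(\rho)=\rho$, $u_1(\rho)=1-\rho$ and $\tau_{k,j}=1-ku_j$ for $k\in\{2,3\}$ and $j\in\{0,1\}$. Direct expansion gives
\begin{equation}\label{eq:self}
\psi=(1-\tfrac1k)u_j+k^{-2}\psi\circ\tau_{k,j},\qquad t_\sigma=(1-\tfrac1k)u_j+k^{-2}\,t_{\tau_{k,j}(\sigma)}\circ\tau_{k,j}.
\end{equation}

The state $\Par$ has gate $1/\delta$ in coordinate $2$ and the two actions $\frac12u_j+\frac14\Par\circ\tau_{2,j}$. For either sign of $\delta$, the gate says that $\delta y_2\le1$. For a line, this means that the slope is at most $1$.

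Write $E_x=F_x-\psi$. For $\rho<0$, the gate gives $F_x(\rho)\ge F_x(0)+\rho\ge F_x(0)+\psi(\rho)$. So every state with this gate satisfies
\begin{equation}\label{eq:clamp}
E_x(\rho)\ge E_x(\rho^+),\qquad\text{where }\rho^+=\max\{\rho,0\}.
\end{equation}
By \eqref{eq:call}, \eqref{eq:self} and \eqref{eq:clamp}, we have $\inf_{[0,1]}E_{\Par}\ge\frac14\inf_{[0,1]}E_{\Par}$. Therefore $F_{\Par}\ge\psi$ on $[0,1]$.

Put $[t_\sigma]$ into $S_{\Par}$ for every $\sigma\in[0,1]$. These lines have slope at most $1$. They generate one another by \eqref{eq:callgen} and \eqref{eq:self}, since $\tau_{2,j}(\sigma)\in[0,1]$ for some $j$.

\paragraph{Readers:} Encode words by $\rho_\emptyset=1/2$ and $\rho_{jw}=\tau_{3,j}^{-1}(\rho_w)$. Thus
\[
\rho_{0w}=(1-\rho_w)/3\in[0,\tfrac13],\qquad\rho_{1w}=(2+\rho_w)/3\in[\tfrac23,1].
\]
Let $\kappa_w=9^{-|w|}/36$. Given an automaton, let $p_i(w)$ be the value of $w$ from its state $i$. For each $i$ create a state $r_i$ with the same gate as $\Par$. It has three actions:
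\[
\tfrac23u_j+\tfrac19\,q_{i,j}\circ\tau_{3,j}\quad(j=0,1),\qquad\text{and the constant line}\quad\tfrac14-\tfrac{o_i}{36}.
\]
Here $q_{i,j}$ gives probability $A_j(i,i')$ to $r_{i'}$. By \eqref{eq:call}, \eqref{eq:self} and \eqref{eq:clamp}, for $\rho\in[0,1]$,
\begin{equation}\label{eq:read}
E_{r_i}(\rho)\ge\min\Big\{(\rho-\tfrac12)^2-\tfrac{o_i}{36},\ \ \min_j\tfrac19\sum_{i'}A_j(i,i')\,E_{r_{i'}}\big(\tau_{3,j}(\rho)^+\big)\Big\}.
\end{equation}
The first entry is nonnegative outside $(\frac13,\frac23)$. The maps $\tau_{3,j}^+$ preserve $\{0,1\}$. So the least value $e$ among all $E_{r_i}(0)$ and $E_{r_i}(1)$ satisfies $e\ge\min\{0,e/9\}$, and hence $e\ge0$.

If $j$ is not the first letter of $w$, or if $w$ is empty, then $\tau_{3,j}(\rho_w)<0$. The entry for $j$ in \eqref{eq:read} is then nonnegative. Induction on $|w|$ now gives
\begin{equation}\label{eq:reader}
F_{r_i}(\rho_w)\ge\psi(\rho_w)-\kappa_w\,p_i(w).
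\end{equation}
Put $[t_{\rho_w}-\kappa_wp_i(w)]$ into $S_{r_i}$ for every $w$. For the empty word, the third action generates this vector. Otherwise the action for the first letter of $w$ does, by \eqref{eq:self}.

We build readers for three automata, with values
\[
p(w),\qquad\tfrac12,\qquad\kappa_w\,p(w)(1-p(w)).
\]
The third runs two independent copies of the input automaton and has outputs $o_i(1-o_{i'})/36$. At each letter it moves with probability $8/9$ to a sink with output $0$. Let $r^{(1)},r^{(2)},r^{(3)}$ be the initial distributions of the three readers.

\paragraph{The test:} Let $J(y)=(y_1,\theta y_3,y_2/\theta)$. Then
\begin{equation}\label{eq:swap}
\lambda\big(\rho,\theta(1+\delta\sigma)\big)\cdot J(y)=\lambda\big(\sigma,\theta(1+\delta\rho)\big)\cdot y .
\end{equation}
Take a new copy of a call of $\Par$, including $\Par$ and its own calls. Apply $J$ to all constraint costs and gates of this copy, and name the resulting call $\Par^*$. Since $J$ permutes coordinates and scales them by positive factors, the sets $W$ and $S$ of the copy are the images under $J$ of the original ones. By \eqref{eq:swap}, at prices $\lambda(\rho,\theta(1+\delta\sigma))$ with $\rho,\sigma\in[0,1]$, a term $\omega\Par^*$ contributes at least $\omega\psi(\sigma)$ to \eqref{eq:call}. It can contribute $\omega J[t_\sigma]$ to the generated vector.

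The state $\Test$ has gate $0$ in coordinate $3$ and two actions:
\[
\tfrac14\big(r^{(1)}+r^{(3)}+\Par^*\big),\qquad\qquad\tfrac14\big(r^{(2)}+r^{(3)}+\Par^*\big).
\]
The first has constraint cost $0$. We give the second the constraint cost $-\frac14J[u_0]$.

Fix $w$, and let $z_w=\kappa_w(p(w)-\frac12)$ and $\sigma=z_w^+\le1/72$. Use the gate to change the third price from $\theta$ to $\theta(1+\delta\sigma)$. By \eqref{eq:reader},
\[
4F_{\Test}(\rho_w)\ge2\psi(\rho_w)+\min\{-\kappa_wp(w),\,-\kappa_w/2-\sigma\}-\kappa_w^2p(w)(1-p(w))+\sigma-\sigma^2 .
\]
The minimum equals its second entry, because $z_w\le\sigma$. Also $\kappa_w^2p(w)(1-p(w))=\kappa_w^2/4-z_w^2$. Hence $F_{\Test}(\rho_w)\ge\ell_w(\rho_w)$, where
\[
4\ell_w=2t_{\rho_w}-\kappa_w/2-\kappa_w^2/4+\min\{z_w,0\}^2 .
\]

Put $[\ell_w]$ into $S_{\Test}$. Its third coordinate is zero, so it respects the gate. To generate it, play the first action with probability $2\sigma$. Continue with the readers' vectors for $w$, and with $t_\sigma$ in $\Par^*$. Four times the resulting vector is
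\[
\big[2t_{\rho_w}-\kappa_w/2-2\sigma z_w-\kappa_w^2/4+z_w^2\big]+J\big[t_\sigma-(1-2\sigma)u_0\big].
\]
The second term is $J[\sigma^2]=[\sigma^2]$, and $\sigma z_w=\sigma^2$. So the sum is $4[\ell_w]$.

\paragraph{Summing over words:} The state $\Gen$ has the single action
\[
\tfrac14\big(\Test+\Gen\circ\tau_{3,0}^{-1}+\Gen\circ\tau_{3,1}^{-1}\big).
\]
We iterate \eqref{eq:call}. After $n$ rounds, the remaining terms have total weight $2^{-n}$ and are bounded below. Therefore
\[
F_{\Gen}(\tfrac12)\ge\sum_w4^{-|w|-1}\ell_w(\rho_w)=v+\eta,\qquad\eta=\sum_w4^{-|w|-2}\min\{z_w,0\}^2 .
\]
To compute $v$, note that $\rho_{jw}-\frac12=\pm\frac13\big(1+(\rho_w-\frac12)\big)$. So the average of $\psi(\rho_w)$ over words of length $n$ is $(1+9^{-n})/8$, and
\[
v=\frac1{16}\sum_{n\ge0}2^{-n}\Big(\frac{1+9^{-n}}4-\frac{9^{-n}}{72}-\frac{81^{-n}}{5184}\Big).
\]
This is a rational number that does not depend on the automaton. We have $\eta\in[0,1]$, and $\eta=0$ exactly when the automaton is universal.

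Consider the equations
\[
\bar\ell_w=\tfrac14\big(\ell_w+\bar\ell_{0w}\circ\tau_{3,0}^{-1}+\bar\ell_{1w}\circ\tau_{3,1}^{-1}\big)
\]
for a family of lines $(\bar\ell_w)$. The right side is a contraction with factor $1/2$ in the supremum norm on $[0,1]$, and it preserves the unit ball. Its fixed point has $\bar\ell_\emptyset(\frac12)=v+\eta$. Put all $[\bar\ell_w]$ into $S_{\Gen}$.

Finally, $\Chk$ has the single action $-\frac v4+\frac14\Gen\circ\tau$, where $\tau$ is the constant map $1/2$. Then
\[
\varphi_{\Chk}(1,1,\theta)=F_{\Chk}(0)\ge\eta/4 ,
\]
and the action generates $(\eta/4,0,0)$, which we put into $S_{\Chk}$. The family $S$ is bounded, self-generating and nonempty at every state. This proves (i) and (ii).

For (iii), start from the certified policy just constructed, for which $\D_\pi(\Chk)\le(\eta/4,0,0)$. The call made by $\Chk$ is entered at most once. The actions taken inside it affect neither the transitions nor the later behavior of this policy. Its last two states have cost directions $e_3-(1+\delta)e_1$ and $e_1-e_3/\theta$. These span $e_1$, because $R\ne1$. If $M$ is a large enough constant, changing the mixtures at these two states subtracts $(\eta/4,0,0)$. \qed

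\subsection{Proofs of Theorem~\ref{thm:base} and Corollary~\ref{cor:games}}\label{app:base}

Apply Lemma~\ref{lem:sim} with $\delta=-1/100$ and $\gamma=99/100$, for which $R\gamma^5>0.9$. Add an initial state $x_0$ with one action, which has zero constraint cost and leads to $\Chk$. Set $d_0=0$. Replace every infinite floor entry, including those of $x_0$, by $-K$. By Lemma~\ref{lem:sim}(ii), a Lyapunov function with these floors and with $L(x_0)\le0$ exists exactly when the automaton is universal.

At each $x\in\X'$, add an action \emph{quit}, with cost $c=1$ and constraint cost $f(x)$, that moves to $\Term$. All other actions have $c=0$. The baseline always quits, and it is strictly feasible. The condition $T_{\pi_B,d}[L]\le L$ now reads $L(h)\ge f(x_h)$.

By Lemma~\ref{lem:sim}(iii), the optimal cost of the CMDP is $0$. So the optimal policies are the feasible policies that never quit. Such a policy satisfies \eqref{eq:chow} exactly when it has a Lyapunov function as in the first paragraph. At histories of probability zero, one can take $\pi=\pi_B$ and $L=f$. Making the constraint costs nonnegative as in Section 2 proves the theorem.

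For the corollary, define a game on the instance of the first paragraph. At $x\in\X'$, the second player may end the game with payoff $f(x)$. Otherwise the first player chooses an action $a$. With probability $1-\gamma$ the game then ends with payoff $d(x,a)/(1-\gamma)$, and otherwise it moves according to $P$. The state $\Term$ pays $0$.

Fix a strategy $\pi$ of the first player. In each coordinate, the largest expected payoff that the second player can obtain is the value of an optimal stopping problem. This value is the least bounded $L$ with $L\ge f$ and $L\ge T_{\pi,d}[L]$. So the first player can keep all three expected payoffs at most $0$ against every opponent exactly when the automaton is universal.

Replace each payoff $y\in[-K,K]^3$ by a lottery over eight absorbing states that lands in target $i$ with probability $(K-y_i)/(2K)$, independently over $i$. The game ends almost surely. Hence the $i$th expected payoff is at most $0$ exactly when target $i$ has probability at least $1/2$. \qed

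\subsection{Proof of Theorem~\ref{thm:safe}}\label{app:safe}

Since $R\to\infty$ as $\delta\to1/2$, we can fix $\delta\in(0,\frac12)$ with $R\gamma^5\ge3/4$. Apply Lemma~\ref{lem:sim}, and let $\lambda^*=(1,1,\theta)$. Here $\theta<1$.

For (i), add an initial state with ceiling $0$ in all coordinates and one action, which has zero constraint cost and leads to $\Chk$. By Lemma~\ref{lem:sim}(ii), a safe policy exists exactly when the automaton is universal.

For (ii), add three states $a_1,a_2,a_3$, where $a_i$ has ceiling $0$ in coordinate $i$. Each has one action with zero constraint cost. These actions lead from $a_1$ to $a_2$, from $a_2$ to $a_3$, and from $a_3$ to $a_1$ or $\Chk$ with probability $1/2$ each.

Next, replace every infinite ceiling entry by $N+1$, for a large constant $N\ge K$. Add an initial state $x_0$ with ceiling $0$ in all coordinates. It has an action \emph{go}, with zero constraint cost, that leads to $a_1$. At every $x\in\X'$, add an action \emph{quit}, with constraint cost $b(x)-(1,1,1)$, that moves to $\Term$. The baseline always quits, so it has margin $1$ at every state of $\X'$. Quitting at $x_0$ has $c=1$, and all other costs $c$ are zero.

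If the automaton is universal, then adding $0$ to $S$ at $x_0,a_1,a_2,a_3$ keeps the family self-generating. The resulting policy is safe and has cost $0$.

Now suppose that the automaton is not universal. We first check that $\varphi_{\Chk}(\lambda^*)\ge\eta/4>0$ still holds. The lower bounds in Appendix~\ref{app:sim} use only the gates, a uniform lower bound on $\varphi$, and \eqref{eq:price}. They use \eqref{eq:price} only at prices $\lambda'\in[1/\Lambda,\Lambda]^3$, where $\Lambda$ depends only on $\delta$. Each $W_x$ of the original instance still contains a vector in $[-K,K]^3$. So the bracket in \eqref{eq:price} is at most $3\Lambda K$ for an original action. For quit it is at least $N/\Lambda-\Lambda(K+1)$. For large $N$, quit never attains the minimum, and all the lower bounds remain valid.

Let $\phi=\varphi_{a_1}(\lambda^*)$, which is finite. Fix $s\in\{1,4/\gamma^3\}$, and apply Lemma~\ref{lem:price} at $a_1,a_2,a_3$, multiplying the $i$th price by $s$ at $a_i$. All prices lie in $[\theta,s]$. So the bracket for quit is at least $2\theta N-s\ge\theta N$ when $N$ is large. We obtain
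\[
\phi\ge\min\Big\{\gamma^2\theta N,\ \ \frac{s\gamma^3}2\big(\phi+\eta/4\big)\Big\}.
\]
Suppose that $\phi<\gamma^2\theta N$. Then $s=1$ gives $\phi>0$, while $s=4/\gamma^3$ gives $\phi\ge2\phi$. This is a contradiction, so $\phi\ge\gamma^2\theta N$.

If a safe policy plays go with probability $q$, then
\[
0\ge\lambda^*\cdot\D_\pi(x_0)\ge q\gamma^3\theta N-3 .
\]
For $N\ge3/(\gamma^3\theta\varepsilon)$, its cost $1-q$ is at least $1-\varepsilon$.

In both parts, we make the ceilings equal and the constraint costs nonnegative as in Section 2, and then scale these costs into $[0,1]$. All constants depend only on $\gamma$ and $\varepsilon$, and so does the resulting margin $\zeta$. \qed

\section{Proofs for Section~\ref{sec:easy}}\label{app:easy}

Throughout, infinite floors and ceilings are replaced by $\pm K$.

\subsection{Proof of Theorem~\ref{thm:two}}

It suffices to treat $m=2$. For a family $S$ of compact convex sets, let
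\[
U_x(S)=\operatorname{conv}\bigcup_a\Big(d(x,a)+\gamma\sum_{x'}P(x'|x,a)S_{x'}\Big)+\mathbb R^2_{\ge0},\qquad B_x(S)=U_x(S)\cap[f(x),b(x)].
\]
The union is over actions whose possible successors all have nonempty sets. We keep $S_{\Term}=\{0\}$. Starting from the boxes $[f(x),b(x)]$, the iterates of $B$ are compact and convex, they decrease, and they contain $W$. By compactness, their intersection is self-generating. So it equals $W$. Thus each $W_x$ is compact and convex, and $W=B(W)$.

For all but countably many directions $\lambda>0$, each nonempty $W_x$ has a unique minimizer $y_x(\lambda)$ of $\lambda\cdot y$. Let $y_x^1$ and $y_x^2$ be the lexicographic minima of $W_x$ for the two orders of the coordinates. Suppose that $y_x(\lambda)$ differs from both. All three points are Pareto minimal, so each coordinate of $y_x(\lambda)$ lies strictly between those of $y_x^1$ and $y_x^2$. Then $y_x(\lambda)$ is interior to the box. By convexity, it is also the unique minimizer over $U_x(W)$. Hence, for some action $a$,
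\[
y_x(\lambda)=d(x,a)+\gamma\sum_{x'}P(x'|x,a)\,y_{x'}(\lambda).
\]
So the family $(y_x(\lambda))_x$ solves one of at most $n_0=\prod_x(|\mathcal A(x)|+2)$ linear systems. Each system has a unique solution, since $\gamma<1$. The set $Y_x$ of all $y_x(\lambda)$ therefore has at most $n_0$ points.

The minima of $\lambda\cdot y$ over $Y_x$ and over $W_x$ agree for a dense set of $\lambda\ge0$, and so for all $\lambda\ge0$. This gives $W_x\subseteq\operatorname{conv}Y_x+\mathbb R_{\ge0}^2$, and hence $Y_x\subseteq B_x(\operatorname{conv}Y)$. Conversely, for any finite family $Y$ with this last property, $\operatorname{conv}Y$ is self-generating. Feasibility is thus equivalent to the existence of such a family with at most $n_0$ points per state and $Y_{x_0}\ne\emptyset$. This is an existential sentence over the reals. Such sentences are decidable, and algebraic solutions can be computed \cite{basu}.

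For the approximation, choose $n$ with $\gamma^n\|c\|_\infty/(1-\gamma)\le\varepsilon/4$. Add variables for $\pi$ and $L$ on the first $n$ steps. Require \eqref{eq:lyap} before depth $n$ and $L(h)\in\operatorname{conv}Y_{x_h}$ at depth $n$, at histories of positive probability. The first $n$ steps of every certified policy satisfy this system, because each value at depth $n$ can be lowered into $\operatorname{conv}Y_{x_h}$. Every solution extends to a certified policy. Bisection finds a solution whose $n$-step cost is within $\varepsilon/2$ of the least possible, and its extension is within $\varepsilon$ of optimal. \qed

\subsection{Proof of Theorem~\ref{thm:one}}

By induction on the deletions, a safe policy never uses a deleted state or action. After Step 0, we have $\min_\pi\D_\pi\le b$ at every remaining state.

\paragraph{Step 1:} Let $G_x(\lambda)$ be the optimal value of $\C+\lambda\D$ from $x$ in $\mathcal M_S$. It is concave and piecewise linear in $\lambda$. Its right and left derivatives are the least and the largest values of $\D(x)$ among $\lambda$-optimal policies. They are attained at all states at once by deterministic policies $\pi^-$ and $\pi^+$, which minimize and maximize $\D$ using only $\lambda$-optimal actions.

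So an admissible $\lambda$-optimal policy exists exactly when every right derivative is at most $b(x)$. For $k=1$ this holds for large $\lambda$, by Step 0. For $k>1$ it holds at $\lambda_{k-1}$, because stopping at $s_{k-1}$ changes neither $G(\lambda_{k-1})$ nor the values of $\pi_{k-1}$. Thus $\lambda_k$ exists and $\lambda_k\le\lambda_{k-1}$. It is the maximum over $x$ of the least maximizer of $G_x(\lambda)-\lambda b(x)$ on $\lambda\ge0$. These maximizers are found from the Bellman LP, with $\lambda$ as an additional variable.

\paragraph{Step 2:} If $\lambda_k>0$, then $\pi^-$ is admissible and $\pi^+$ is not. Change $\pi^-$ into $\pi^+$ one state at a time. This yields two deterministic $\lambda_k$-optimal policies that differ at one state, of which only the first is admissible. The value vectors of the mixtures of two such policies form the segment between their value vectors \cite{dadashi}. At the last admissible point of this segment, some state $s_k\notin S$ meets its ceiling. The Bellman equation at the randomizing state then determines the mixture.

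\paragraph{Running time:} There are at most $|\X|+1$ rounds. Given $S$ and the two deterministic policies, $\pi_k$ depends only on $P,d,b$ and $\gamma$. So its bit size has a polynomial bound that does not depend on $k$. Hence $v(s_k)$ is an affine function of the earlier values $v(s_j)$, with coefficients of uniformly polynomial size. The values solve a triangular linear system of polynomial size, and so all the LPs have polynomial size.

\paragraph{Safety and optimality:} Let $\C_k$ and $\D_k$ be the values of $\pi_k$ in the MDP of round $k$. For $j<k$, we have $(\C_k,\D_k)(s_j)=(v(s_j),b(s_j))=(\C_j,\D_j)(s_j)$. So these are also the values of the returned policy in mode $k$. That policy is safe, and its cost is $\C_n(x_0)$.

We claim that every safe policy $\pi$ satisfies, at every history $h$ of positive probability,
\[
\C_\pi(h)+\lambda_k\D_\pi(h)\ge\C_k(x_h)+\lambda_k\D_k(x_h).
\]
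We use induction on $k$. Suppose that $x_h=s_j$ with $j<k$. The claim for $j$, together with $\lambda_j\ge\lambda_k$ and $\D_\pi(h)\le b(s_j)$, gives
\[
\C_\pi(h)+\lambda_k\D_\pi(h)\ge v(s_j)+\lambda_jb(s_j)-(\lambda_j-\lambda_k)b(s_j)=v(s_j)+\lambda_kb(s_j).
\]
At any other history, stop $\pi$ when it first reaches $\{s_1,\ldots,s_{k-1}\}$, and apply this bound there. The claim then follows from the $\lambda_k$-optimality of $\pi_k$. Since $\lambda_n=0$, the case $k=n$ proves optimality. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}

Assume $\varepsilon\le1$. Put $H=1/(1-\gamma)$, $\nu=\varepsilon/(2H^2)$ and $\Delta=\nu\zeta/(2H)$. Let $\pi$ be certified by $L$, where we may take $L\le H$. Before each step, hand control to $\pi_B$ permanently with probability $\nu$. This raises the cost by at most $\nu H^2=\varepsilon/2$.

Let $L'=\nu f+(1-\nu)L$. The floor gives $L'\le L$, so
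\[
\nu f+(1-\nu)T_{\pi,d}[L']\le L'\le b-\nu\zeta .
\]
Round $L'+\Delta H$ up to a multiple of $\Delta$ in each coordinate, and call the result $L''$. Since $\gamma(H+1)\le H$, we have $\nu f+(1-\nu)T_{\pi,d}[L'']\le L''\le b$.

It therefore suffices to plan over pairs $(x,y)$, where $y\le b(x)$ is a grid point of $[0,H+1]^m$. At such a pair, choose a handover probability $q_0$ and action probabilities $q_a$, with total mass one. For each successor $x'$, also choose weights $q(a,x',y')\ge0$ on the pairs $(x',y')$, with $\sum_{y'}q(a,x',y')=q_a$. Impose the linear constraint
\[
q_0f(x)+\sum_aq_ad(x,a)+\gamma\sum_{a,x',y'}P(x'|x,a)\,q(a,x',y')\,y'\le y .
\]
Repeatedly delete the pairs at which no choice is feasible. The pairs used by $L''$ survive. On the remaining pairs, value iteration finds an $\varepsilon/2$-optimal policy, with one LP per backup and with handover cost $\C_{\pi_B}(x)$. We start it from the best pair at $x_0$. Its conditional constraint cost is always at most the current $y\le b(x)$, so it is state-wise safe. For fixed $m$, the number of pairs is polynomial in the stated parameters. \qed

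\end{document}
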